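\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Ric}{\mathcal{R}}
\newcommand{\Sp}{\mathbb{S}_{+}}
\newcommand{\Spp}{\mathbb{S}_{++}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE\bf On Riccati contraction by comparison of optimal costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of a theorem of Sun and Cantoni on time-varying
linear-quadratic control. For non-singular state matrices, and under
$d$-step controllability and observability, the theorem provides an
explicit rate at which the $d$-step Riccati operator strictly contracts
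the Riemannian metric. The same rate is obtained here by evaluating the
cost of two inputs: one that steers the state to zero, and one that is
optimal for another terminal penalty. Apart from elementary matrix
algebra, only the Courant--Fischer theorem and the arithmetic--geometric
mean inequality are used.
\end{abstract}

\section{Introduction}

In time-varying linear-quadratic (LQ) control, the cost
$\sum_{k\in\mathbb{N}_0}(x_k'Q_kx_k+u_k'R_ku_k)$ is minimized over the
trajectories of
\begin{align}\label{eq:dyn}
x_{k+1}=A_kx_k+B_ku_k,\quad k\in\mathbb{N}_0,
\end{align}
from a given initial state. Here $x_k\in\mathbb{R}^n$,
$u_k\in\mathbb{R}^m$, the state weights $Q_k$ are positive
semi-definite, and the input weights $R_k$ are positive definite.
Dynamic programming leads to the recursion $P_k=\Ric_k(P_{k+1})$, in
which $\Ric_k$ is the Riccati operator
\begin{align}\label{eq:ric}
\Ric(P):=Q+A'\big(P-PB(R+B'PB)^{-1}B'P\big)A
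\end{align}
for the data $(A,B,Q,R)=(A_k,B_k,Q_k,R_k)$.

Contraction of such operators in the Riemannian metric was discovered by
Bougerol~\cite{B93}. In~\cite{LL08}, it is extended to the invariant
metrics induced by symmetric gauge functions. Symplectic treatments
based on the Thompson metric appear in~\cite{LW94,LL07,W07}.
In~\cite{LZ16}, several steps of a reachable and observable stationary
filtering problem are grouped into one strictly contractive block. A
recent time-varying version, in the Thompson metric, is given
in~\cite{PT26}.

In~\cite[Theorem~1]{SC23}, Sun and Cantoni use a $d$-step lifting to
obtain an explicit contraction rate for the time-varying LQ problem,
assuming that every $A_k$ is non-singular and that every block is
controllable and observable. The rate is applied to receding-horizon
control in~\cite{SC23b}. Their proof puts~\eqref{eq:ric} in linear
fractional form and invokes~\cite[Theorem~1.7]{B93}, after a Schur
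complement calculation showing that the lifted state matrix is
non-singular. The shortest earlier route to a rate that is known to the
author is that of~\cite{LL08,LZ16}. It treats the operator as a
composition of two inversions, two translations and a congruence. It
therefore needs the invariance properties of the metric and Bougerol's
inequality for translations, and its rate is expressed by a different
formula.

The contribution of this note is a simpler proof
of~\cite[Theorem~1]{SC23}, with the same hypotheses and constants. The
operator is not decomposed, and no earlier contraction result or
property of the metric beyond its definition is used. Instead, the
Courant--Fischer theorem is applied directly to the optimal cost. One
matrix identity then gives the constants, and a backward induction along
one trajectory replaces the Schur complement calculation.

Three ingredients are borrowed. The idea of combining the min--max
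description of eigenvalues with a scalar estimate is Bougerol's, who
applies it to translations~\cite{B93}. Bounding an optimal cost by that
of steering the state to zero is classical; for the present operator,
see~\cite[(29)]{SC23b}. The lifting is that of~\cite{LZ16,SC23}.

Section~\ref{sec:one} deals with a single Riccati operator, and
Section~\ref{sec:lift} completes the proof of the theorem. An example
and closing comments follow in Sections~\ref{sec:ex}
and~\ref{sec:con}.

\paragraph*{Notation}
Let $\mathbb{N}=\{1,2,\dots\}$ and $\mathbb{N}_0=\{0,1,\dots\}$. A prime
indicates transposition, $\|\cdot\|_2$ is the spectral norm, and
$\lambda_{\min}$ is the least eigenvalue. The cones of real symmetric
positive semi-definite and positive definite $n\times n$ matrices are
$\Sp^n$ and $\Spp^n$. For symmetric $M$, write $|x|_M^2:=x'Mx$, and let
$|x|^2:=x'x$.

\section{Contraction of a single Riccati operator}\label{sec:one}

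In this section, $\Ric$ is the operator~\eqref{eq:ric} for given
$A\in\mathbb{R}^{n\times n}$, $B\in\mathbb{R}^{n\times p}$,
$Q\in\Sp^n$ and $R\in\Spp^p$. For $P\in\Sp^n$, completing the square
in $u$ gives
\begin{subequations}\label{eq:var}
\begin{align}
|x|_{\Ric(P)}^2&=|x|_Q^2+h_P(x),\label{eq:split}\\
h_P(x)&:=\min_u\big(|u|_R^2+|Ax+Bu|_P^2\big),\label{eq:h}
\end{align}
\end{subequations}
with minimizer $u=K_Px$, where $K_P:=-(R+B'PB)^{-1}B'PA$. In
particular, $\Ric(P)\in\Sp^n$, and $\Ric(P)\in\Spp^n$ if $Q\in\Spp^n$.

\begin{definition}
For $U,V\in\Spp^n$, let $\lambda_1(U,V)\ge\dots\ge\lambda_n(U,V)>0$ be
the eigenvalues of $UV^{-1}$. The Riemannian distance is
\[
\delta(U,V):=\Big(\sum_{i=1}^n\log^2\lambda_i(U,V)\Big)^{1/2}.
\]
\end{definition}

The Courant--Fischer theorem~\cite[Theorem~4.2.6]{HJ13}, applied to
$V^{-1/2}UV^{-1/2}$, states that
\begin{align}\label{eq:cf}
\lambda_i(U,V)\le c\iff
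\begin{array}{l}
|x|_U^2\le c\,|x|_V^2\text{ on some subspace}\\
\text{of codimension less than }i.
\end{array}
\end{align}

\begin{proposition}\label{prop:con}
Let $Q\in\Spp^n$ and $\gamma\ge0$. Suppose that for every
$x\in\mathbb{R}^n$ there is an input $u$ with
\begin{align}\label{eq:null}
Ax+Bu=0\quad\text{and}\quad|u|_R^2\le\gamma\,|x|_Q^2.
\end{align}
Then, with $\rho:=\gamma/(1+\gamma)$, for all $X,Y\in\Spp^n$,
\[
\delta(\Ric(X),\Ric(Y))\le\rho\,\delta(X,Y).
\]
\end{proposition}

\begin{proof}
Using the input~\eqref{eq:null} in~\eqref{eq:h} gives
$h_X(x)\le\gamma|x|_Q^2$. By~\eqref{eq:split}, this is the same as
\begin{align}\label{eq:first}
h_X(x)\le\rho\,|x|_{\Ric(X)}^2.
\end{align}

Fix $i$ and let $c:=\max\{1,\lambda_i(X,Y)\}$. By~\eqref{eq:cf},
$|z|_X^2\le c|z|_Y^2$ on a subspace of codimension less than $i$. Its
preimage $\mathcal{V}$ under $A+BK_Y$ also has codimension less
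than~$i$. For $x\in\mathcal{V}$, using the input $K_Yx$
in~\eqref{eq:h} gives
\begin{align}\label{eq:second}
h_X(x)\le|K_Yx|_R^2+c\,|(A+BK_Y)x|_Y^2\le c\,h_Y(x).
\end{align}
Hence, for $x\in\mathcal{V}$,
\begin{align*}
|x|_{\Ric(Y)}^2
&\ge|x|_{\Ric(X)}^2-(1-c^{-1})\,h_X(x)
 &&\text{by \eqref{eq:split}, \eqref{eq:second}}\\
&\ge(1-\rho+\rho c^{-1})\,|x|_{\Ric(X)}^2
 &&\text{by \eqref{eq:first}}\\
&\ge c^{-\rho}\,|x|_{\Ric(X)}^2,
\end{align*}
where the last step is the weighted arithmetic--geometric mean
inequality. So~\eqref{eq:cf} yields
\[
\log\lambda_i(\Ric(X),\Ric(Y))\le\rho\log c
\le\rho\,|\log\lambda_i(X,Y)|.
\]
Exchanging $X$ with $Y$ and replacing $i$ by $n+1-i$ negates the
left-most term and preserves the right-most one. Thus,
\[
|\log\lambda_i(\Ric(X),\Ric(Y))|\le\rho\,|\log\lambda_i(X,Y)|.
\]
Squaring and summing over $i$ completes the proof.
\end{proof}

The constants of~\cite{SC23} provide one admissible value of $\gamma$.

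\begin{lemma}\label{lem:const}
Let $Q\in\Spp^n$, let $A$ be non-singular, and let $B$ have full row
rank. With $F:=A^{-1}B$, define
\[
Z:=Q+QFR^{-1}F'Q,\quad E:=F(R+F'QF)^{-1}F'.
\]
Then $\zeta:=\|Z^{-1}\|_2$ and $\epsilon:=\lambda_{\min}(E)$ are
positive, and for every $x$ some input satisfies~\eqref{eq:null} with
$\gamma=\zeta/\epsilon$.
\end{lemma}

\begin{proof}
Since $Q\in\Spp^n$ and $F$ has full row rank, the matrices $Z$, $E$ and
$G:=FR^{-1}F'$ are positive definite. The input $u=-R^{-1}F'G^{-1}x$
satisfies $Ax+Bu=A(x+Fu)=0$ and
\[
|u|_R^2=x'G^{-1}x\le\lambda_1(G^{-1},Q)\,|x|_Q^2.
\]
Now $ZF=QFR^{-1}(R+F'QF)$, so that $ZE=QG$. Therefore,
\[
\lambda_1(G^{-1},Q)\le\|G^{-1}Q^{-1}\|_2=\|E^{-1}Z^{-1}\|_2
\le\zeta/\epsilon.\qedhere
\]
\end{proof}

\section{Strict contraction after lifting}\label{sec:lift}

Fix $d\in\mathbb{N}$. For $t\in\mathbb{N}_0$, stack the inputs $u_k$
for $k=dt,\dots,d(t+1)-1$ into a column $\hat u_t$, and the vectors
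$Q_k^{1/2}x_k$ for the same $k$ into a column $w_t$. By linearity
of~\eqref{eq:dyn}, there are unique matrices
$\Phi_t,\Gamma_t,\Xi_t,\Delta_t$ such that, for every choice of
$x_{dt}$ and $\hat u_t$,
\begin{align}\label{eq:block}
x_{d(t+1)}=\Phi_tx_{dt}+\Gamma_t\hat u_t,\quad
w_t=\Xi_tx_{dt}+\Delta_t\hat u_t.
\end{align}
These are the matrices of the same names in~\cite{SC23}; $\Gamma_t$ and
$\Xi_t$ are the controllability and observability matrices of the
block. An input affects only later states, so $\Delta_t$ is strictly
block lower triangular. With
$\hat R_t:=\diag(R_{dt},\dots,R_{d(t+1)-1})$, the lifted data are
\begin{align*}
\tilde R_t&:=\hat R_t+\Delta_t'\Delta_t,&
\tilde Q_t&:=\Xi_t'\Xi_t-\Xi_t'\Delta_t\tilde R_t^{-1}\Delta_t'\Xi_t,\\
\tilde B_t&:=\Gamma_t,&
\tilde A_t&:=\Phi_t-\Gamma_t\tilde R_t^{-1}\Delta_t'\Xi_t.
\end{align*}
Note that $\tilde R_t\in\Spp^{md}$. Let $\tilde\Ric_t$ be the
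operator~\eqref{eq:ric} for the data
$(\tilde A_t,\tilde B_t,\tilde Q_t,\tilde R_t)$.

\begin{assumption}\label{asm:inv}
Every $A_k$, $k\in\mathbb{N}_0$, is non-singular.
\end{assumption}

\begin{assumption}\label{asm:rank}
$\operatorname{rank}\Gamma_t=\operatorname{rank}\Xi_t=n$ for every
$t\in\mathbb{N}_0$.
\end{assumption}

\begin{lemma}\label{lem:lift}
Let $t\in\mathbb{N}_0$. Under Assumption~\ref{asm:rank},
$\tilde Q_t\in\Spp^n$. Under Assumption~\ref{asm:inv}, $\tilde A_t$ is
non-singular.
\end{lemma}

\begin{proof}
Shift time so that $t=0$, and omit this subscript. Given $x_0$, follow
the trajectory with input $\hat u=-\tilde R^{-1}\Delta'\Xi x_0$.
By~\eqref{eq:block} and the definitions of the lifted data,
\begin{gather}
x_d=\tilde Ax_0,\qquad\hat R\hat u=-\Delta'w,\label{eq:stat}\\
|x_0|_{\tilde Q}^2=(\Xi x_0)'w=(w-\Delta\hat u)'w
=|w|^2+|\hat u|_{\hat R}^2.\label{eq:cost}
\end{gather}
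The last expression is non-negative. If it vanishes, then
$\Xi x_0=w-\Delta\hat u=0$, so $x_0=0$ under
Assumption~\ref{asm:rank}. This proves the first claim.

For the second, suppose that $\tilde Ax_0=0$, that is, $x_d=0$. Let
$0\le k<d$ and assume $x_{k+1}=\dots=x_d=0$. Since $\Delta'$ is
strictly block upper triangular, \eqref{eq:stat} expresses $R_ku_k$ as
a linear function of these states. So $u_k=0$, whence
$A_kx_k=x_{k+1}=0$, and $x_k=0$ under Assumption~\ref{asm:inv}. By
backward induction, $x_0=0$.
\end{proof}

\begin{theorem}[{\cite[Theorem~1]{SC23}}]\label{thm:main}
Under Assumptions~\ref{asm:inv} and~\ref{asm:rank}, for all
$t\in\mathbb{N}_0$ and $X,Y\in\Spp^n$,
\[
\delta(\tilde\Ric_t(X),\tilde\Ric_t(Y))\le\tilde\rho_t\,\delta(X,Y),
\quad
\tilde\rho_t:=\frac{\tilde\zeta_t}{\tilde\zeta_t+\tilde\epsilon_t}<1,
\]
where, with $\tilde F_t:=\tilde A_t^{-1}\tilde B_t$,
\begin{align*}
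\tilde\zeta_t&:=\big\|(\tilde Q_t+\tilde Q_t\tilde F_t\tilde R_t^{-1}
\tilde F_t'\tilde Q_t)^{-1}\big\|_2,\\
\tilde\epsilon_t&:=\lambda_{\min}\big(\tilde F_t(\tilde R_t+
\tilde F_t'\tilde Q_t\tilde F_t)^{-1}\tilde F_t'\big).
\end{align*}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:lift} and $\operatorname{rank}\tilde B_t=n$, the
lifted data meet the hypotheses of Lemma~\ref{lem:const}.
Proposition~\ref{prop:con} therefore applies with
$\gamma=\tilde\zeta_t/\tilde\epsilon_t$, for which
$\gamma/(1+\gamma)=\tilde\rho_t$.
\end{proof}

\begin{remark}\label{rem:sing}
Assumption~\ref{asm:inv} is needed only for this particular formula for
the rate. Under Assumption~\ref{asm:rank} alone,
$S_t:=\tilde B_t\tilde R_t^{-1}\tilde B_t'$ is positive definite, and
the input $-\tilde R_t^{-1}\tilde B_t'S_t^{-1}\tilde A_tx$
satisfies~\eqref{eq:null} for the lifted data, with $\gamma$ the
largest eigenvalue of $\tilde A_t'S_t^{-1}\tilde A_t\tilde Q_t^{-1}$.
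Proposition~\ref{prop:con} then gives the rate $\gamma/(1+\gamma)$.
This recovers the bound of~\cite{LL08}, as stated
in~\cite[Lemma~2.1]{LZ16}, in coordinates where $\tilde Q_t$ is the
identity.
\end{remark}

The next statement is~\cite[Proposition~3]{SC23}. It is not used above,
but it shows that Theorem~\ref{thm:main} concerns $d$ steps of the
original recursion. A proof is included in the Appendix.

\begin{proposition}\label{prop:comp}
For all $t\in\mathbb{N}_0$ and $P\in\Spp^n$,
\[
\tilde\Ric_t(P)=\Ric_{dt}\circ\dots\circ\Ric_{d(t+1)-1}(P).
\]
\end{proposition}

\section{Example}\label{sec:ex}

For non-zero real numbers $a_k$, take $R_k=1$ and
\[
A_k=\begin{bmatrix}0&1\\a_k&0\end{bmatrix},\quad
B_k=\begin{bmatrix}1\\0\end{bmatrix},\quad
Q_k=\begin{bmatrix}1&0\\0&0\end{bmatrix}.
\]
Then $\Ric_k(\diag(1,s))=\diag(1+a_k^2s,\tfrac12)$ for $s>0$. The
matrices $\diag(1,s)$ and $\diag(1,2s)$ are at distance $\log2$, and
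the distance between their images tends to $\log2$ as $s\to\infty$. So
no single step has a contraction rate below one.

For $d=2$, Assumption~\ref{asm:rank} holds. Writing $a=a_{2t}$ and
$b=a_{2t+1}$, the lifted data are $\tilde Q_t=\diag(1,\tfrac12)$,
$\tilde R_t=\diag(2,1)$,
\[
\tilde A_t=\begin{bmatrix}a&0\\0&b/2\end{bmatrix},\quad
\tilde B_t=\begin{bmatrix}0&1\\b&0\end{bmatrix}.
\]
The matrices in Lemma~\ref{lem:const} are $Z=\diag(1+a^{-2},1)$ and
$E=\diag((1+a^2)^{-1},1)$, so Theorem~\ref{thm:main} gives
$\tilde\rho_t=(1+a^2)/(2+a^2)$. Remark~\ref{rem:sing} gives
$\gamma=\max\{a^2,1\}$. For $a=1$, the resulting rates are $2/3$ and
$1/2$, respectively.

\section{Conclusion}\label{sec:con}

With positive definite weights, a Riccati operator is a strict
contraction whenever every state can be steered to zero in one stage.
The proof needs only the cost comparisons~\eqref{eq:first}
and~\eqref{eq:second}. Under Assumptions~\ref{asm:inv}
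and~\ref{asm:rank}, the lifted problem has this property, and the ratio
$\tilde\zeta_t/\tilde\epsilon_t$ in the theorem of Sun and Cantoni is a
bound on the cost of that steering input relative to the state cost. As
the example shows, the corresponding rate need not be the least
possible.

\appendices

\section{Proof of Proposition~\ref{prop:comp}}

Take $t=0$, and let $x_0$, $\hat u$ and $w$ be as
in~\eqref{eq:stat}--\eqref{eq:cost}; these identities require neither
assumption. Any input on the block can be written as $\hat u+v$. It
produces the final state $\tilde Ax_0+\tilde Bv$, and its $d$ stage
costs add up to
\[
|w+\Delta v|^2+|\hat u+v|_{\hat R}^2
=|x_0|_{\tilde Q}^2+|v|_{\tilde R}^2,
\]
because the cross term $2v'(\Delta'w+\hat R\hat u)$ is zero. Add the
terminal penalty $|\tilde Ax_0+\tilde Bv|_P^2$. By~\eqref{eq:var}, the
minimum over $v$ is $x_0'\tilde\Ric_0(P)x_0$. Minimizing instead over
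$u_{d-1},\dots,u_0$ in turn, with~\eqref{eq:var} at each step, gives
$x_0'(\Ric_0\circ\dots\circ\Ric_{d-1}(P))x_0$. The two symmetric
matrices have the same quadratic form, and are therefore equal.\qed

\end{document}
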